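\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cB}{\mathcal B}
\newcommand{\cP}{\mathcal P}

\title{The Dynamic ECME Algorithm with Two, One or No Line Searches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The DECME\_v1 algorithm of He and Liu accelerates EM with two line searches per iteration. It is known to be a conjugate direction method when the log-likelihood is treated as quadratic, the EM map as linear and the searches as exact. We remove these three idealisations, at the price of an error term that is polynomial in the number of iterations and free of the dimension. We also show that the searches themselves can be removed. The variant DECME\_v2, which uses one search, is a conjugate direction method in its own right, and in the quadratic model it is never behind DECME\_v1 after equally many searches. A new variant, DECME\_v0, has a similar guarantee with no search, gradient or likelihood evaluation. Finally, if the information matrices vary by a relative amount $\eps$, then $T$ iterations of DECME\_v2 gain a fixed fraction of what $T^2$ iterations of EM gain, for all $T$ up to order $1/\eps$. An example shows that the resulting rate for a cycle has the best possible order.
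\end{abstract}

\section{Introduction}\label{sec:intro}

The EM algorithm (Dempster et al., 1977) is easy to code and never decreases the likelihood, but it is slow when much of the information is missing. An accelerator is most attractive when it needs little beyond the EM code. The conjugate gradient method AEM of Jamshidian and Jennrich (1993) needs the gradient of the log-likelihood and a line search. The Dynamic ECME (DECME) algorithm of He and Liu (2010, 2012), in the version called DECME\_v1, trades the gradient for a second line search, in the manner of the parallel tangent method (Shah et al., 1964).

Let $L(\theta)$ be the observed log-likelihood, $\hat\theta$ the maximum likelihood estimate (MLE), and $M(\theta)$ the EM update, which maximises the expected complete-data log-likelihood $Q(\cdot|\theta)$. Let $I_{obs}$ and $I_{com}$ be the observed-data and complete-data information matrices at $\hat\theta$. We assume that they are positive definite, with
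\[
\lambda I_{com}\preceq I_{obs}\preceq I_{com},\qquad 0<\lambda<1 .
\]
The missing information fraction $D=I-I_{com}^{-1}I_{obs}$ then has its eigenvalues in $[0,1-\lambda]$. EM may need of order $1/\lambda$ iterations to halve its error.

The main result of He and Liu (2010), their Theorem 3.3, is that DECME\_v1 and AEM coincide near the MLE. Its proof replaces $L$ by a quadratic and $M$ by a linear map, and it assumes exact searches. Two questions remain. What is true for an actual likelihood, and in how large a neighbourhood? And are two searches needed? He and Liu also propose a one-search variant, DECME\_v2, but support it by experiments only.

The usual approach to the first question is to compare a nonlinear iteration with its linearisation over a fixed number of steps. Cohen (1972) proves in this way that restarted conjugate gradients converge quadratically from cycle to cycle. Scieur et al.\ (2016) and Wei et al.\ (2023) compare Anderson-type accelerators, which store the past iterates in their general form, with the best polynomial method. These results concern the limit in which the starting point tends to the solution, and they do not cover DECME. For linear systems, Golub and Ye (1999) and Notay (2000) study the effect of a variable preconditioner. Some restriction on the nonlinearity is needed, since otherwise conjugate gradient methods can be as slow as steepest descent (Knyazev and Lashuk, 2007; Das Gupta et al., 2023).

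We address both questions. Theorem \ref{thm:main} is a finite-iteration inequality for non-quadratic likelihoods and inexact searches. Its first part contains the theorem of He and Liu as a special case, and its other parts give the corresponding results with one search and with none. Theorems \ref{thm:speed} and \ref{thm:sharp} determine the neighbourhood in which a cycle of DECME\_v2 has the accelerated rate: the information matrices may vary by a relative amount of order $\sqrt\lambda$, and in general by no more.

Several ideas are borrowed. The update of DECME\_v2 has the form of the Chebyshev semi-iteration (Golub and Varga, 1961). A parity symmetry was used by Reid (1972) to eliminate one of the two conjugate gradient parameters for matrices with Property A. The coefficient of DECME\_v0 is the three-term formula of Reid (1972) and Concus et al.\ (1976), with increments of $Q$ in place of inner products. Appendix \ref{app:lemma} adapts the commutator argument for the Lanczos process in finite precision (Paige, 1976; Knizhnerman, 1996; see Chen and Trogdon, 2023). Appendix \ref{app:speed} uses an inequality modelled on the formula of Hestenes and Stiefel (1952) for the length of a conjugate direction.

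Section \ref{sec:example} gives a motivating example. Section \ref{sec:results} defines the algorithms and states the theorems. Section \ref{sec:numerical} compares the theory with published experiments, and Section \ref{sec:discussion} discusses its limits. The proofs are in the Appendix.

\section{A Motivating Example}\label{sec:example}

Take $L(\theta)=-\theta'\theta/2$ in two dimensions, $M(\theta)=D\theta$ with $D=\mathrm{diag}(3/4,1/4)$, and $\theta_0=(1,1)'$. DECME\_v2 maximises $L$ along the line through $M(\theta_t)$ and $\theta_{t-1}$. If it begins with a plain EM step, its iterates are
\[
\theta_1=\tfrac14(3,1)',\qquad \theta_2=\tfrac4{137}(15,-7)',\qquad \theta_3=\tfrac1{37}(5,-7)',\qquad \theta_4=0 .
\]
It reaches the MLE after three searches, as DECME\_v1 does. After the first search, $\theta'\theta$ is $32/137$ for DECME\_v2 and $2/5$ for DECME\_v1, so DECME\_v2 is ahead.

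Even these searches can be avoided. The M-step from $\theta$ increases $Q$ by $G(\theta)=\theta'(I-D)\theta/2$. Rule (\ref{eq:v0}) below uses only ratios of these increases. It gives the coefficients $q_1=3/16$, $q_2=4/13$, $q_3=13/48$ and the iterates
\[
\theta_1=\tfrac14(3,1)',\qquad \theta_2=\tfrac2{13}(3,-1)',\qquad \theta_3=\tfrac16(1,-1)',\qquad \theta_4=0 .
\]

\section{The Convergence of DECME}\label{sec:results}

\subsection{The Algorithms and the Neighbourhood}

We describe one cycle, started from $\theta_0$. An algorithm that reaches $\hat\theta$ stays there.
\begin{itemize}
\item[] \textbf{DECME\_v1.} Obtain $z_t$ by a line search from $M(\theta_t)$ along $M(\theta_t)-\theta_t$. Set $\theta_1=z_0$. For $t\ge1$, obtain $\theta_{t+1}$ by a line search from $z_t$ along $z_t-\theta_{t-1}$.
\item[] \textbf{DECME\_v2.} Proceed in the same way with $z_t=M(\theta_t)$.
\item[] \textbf{DECME\_v0.} Let $G(\theta)=Q(M(\theta)|\theta)-Q(\theta|\theta)$ and $q_0=0$, and set
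\begin{equation}\label{eq:v0}
q_t=(1-q_{t-1})\frac{G(\theta_t)}{G(\theta_{t-1})}\quad(t\ge1),\qquad
\theta_{t+1}=\frac{M(\theta_t)-q_t\theta_{t-1}}{1-q_t}.
\end{equation}
\end{itemize}
The first two are due to He and Liu (2010), who do not specify the first step of DECME\_v2. For a complete-data exponential family, $G$ is computed from the expected sufficient statistics, so DECME\_v0 makes no pass through the data beyond the E-step. We also consider the \emph{planar form} of DECME\_v1, in which $\theta_{t+1}$ exactly maximises $L$ over $\theta_t+\mathrm{span}\{M(\theta_t)-\theta_t,\ \theta_t-\theta_{t-1}\}$, with $\theta_{-1}=\theta_0$. He and Liu show that the two forms agree in the quadratic model.

Write
\[
f(\theta)=L(\hat\theta)-L(\theta),\qquad x_0=\theta_0-\hat\theta,\qquad \|v\|^2=v'I_{obs}v,\qquad |v|^2=v'I_{com}v .
\]
We suppose that the ellipsoid $\cB=\{\theta:\|\theta-\hat\theta\|\le2\|x_0\|\}$ lies in the parameter space and that $L$ is twice continuously differentiable on it. Nonlinearity is measured by a number $\eps\ge0$ such that, for all $\theta\in\cB$,
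\begin{align}
&(1-\eps)I_{obs}\preceq-\nabla^2L(\theta)\preceq(1+\eps)I_{obs},\tag{C1}\\
&|M(\theta)-\theta-I_{com}^{-1}\nabla L(\theta)|\le\eps\,|I_{com}^{-1}\nabla L(\theta)| .\tag{C2}
\end{align}
For DECME\_v0 we also require
\begin{equation}
(1-\eps)|I_{com}^{-1}\nabla L(\theta)|^2\le 2G(\theta)\le(1+\eps)|I_{com}^{-1}\nabla L(\theta)|^2.\tag{C3}
\end{equation}
The gradient of $Q(\cdot|\theta)$ is $\nabla L(\theta)$ at $\theta$ and zero at an interior maximiser $M(\theta)$. Hence, for $\eps\le1/4$, (C2) and (C3) hold if its negative Hessian stays between $(1\pm\eps/4)I_{com}$ on the segment joining these points. In a regular model $\eps\to0$ as $\theta_0\to\hat\theta$, and $\eps$ is of order $\|x_0\|$ when the Hessians are Lipschitz. The setting of He and Liu is $\eps=0$.

All maximisations are taken within $\cB$. A line search from $y$ along $d$ has \emph{tolerance} $\eps$ if it returns $y+\alpha d$ with $|\alpha-\alpha^*|\le\eps|\alpha^*|$, where $y+\alpha^*d$ is the exact maximiser. Throughout, $c$ and $C$ denote small and large positive absolute constants. In particular, they do not depend on the dimension.

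\subsection{Conjugate Directions with Two, One or No Searches}

Let $\cP_T$ be the set of polynomials $P$ of degree at most $T$ with $P(1)=1$. Let $\cP_T^*$ be the subset that uses only the powers $T,T-2,T-4,\dots$, and put $\|P\|_\infty=\max_{[-1,1]}|P|$. When $\eps=0$, AEM is the conjugate gradient method preconditioned by $I_{com}$. Its $T$th iterate is then $\hat\theta+P(D)x_0$, where $P$ minimises $\|P(D)x_0\|$ over $\cP_T$.

\begin{thm}\label{thm:main}
Assume (C1) and (C2) with $\eps\le c\lambda$, let the searches have tolerance $\eps$, and let $T\ge1$.
\begin{enumerate}
\item For DECME\_v1 and every $P\in\cP_T$,
\[
2f(\theta_T)\le\|P(D)x_0\|^2+C\eps\,T^4\lambda^{-3}\|P\|_\infty\|x_0\|^2 .
\]
\item For DECME\_v2 and every $P\in\cP_T^*$,
\[
2f(\theta_T)\le\|P(D)x_0\|^2+C\eps\,T^3\lambda^{-1}\|P\|_\infty\|x_0\|^2 .
\]
\item If also (C3) holds and $\eps T^2\le c\lambda^2$, then DECME\_v0 is well defined for $T$ iterations and stays in $\cB$. For every $P\in\cP_T^*$,
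\[
2f(\theta_T)\le2\|P(D)x_0\|^2+C\eps\,T^5\lambda^{-3}\|P\|_\infty\|x_0\|^2 .
\]
\end{enumerate}
\end{thm}

The proof is in Appendices \ref{app:lemma} and \ref{app:main}. For all three algorithms, $M(\theta_t)$ turns out to be essentially a convex combination of $\theta_{t-1}$, $\theta_t$ and $\theta_{t+1}$. The EM map therefore acts on the DECME path as a birth--death chain. The eigenvalues of such a chain lie in $[-1,1]$, which prevents the error term from growing exponentially.

The theorem goes beyond the earlier result even when $\eps=0$.

\begin{cor}\label{cor:exact}
Let $\eps=0$.
\begin{enumerate}
\item DECME\_v1 coincides with AEM (He and Liu, 2010).
\item The $T$th iterate of DECME\_v2 maximises $L$ over the affine hull of the EM iterates $M^T(\theta_0)$, $M^{T-2}(\theta_0),\dots$. The steps $\theta_{t+2}-\theta_t$ with $t$ of a given parity are $I_{obs}$-conjugate.
\item For every $k\ge1$, $f(\theta^{v2}_{2k})\le f(\theta^{v1}_k)$ and $f(\theta^{v0}_{2k})\le2f(\theta^{v1}_k)$.
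\end{enumerate}
\end{cor}

Both $\theta^{v2}_{2k}$ and $\theta^{v1}_k$ cost $2k-1$ searches, although the former takes twice as many EM steps. Up to a factor of two in $f$, DECME\_v0 replaces the two searches of each DECME\_v1 iteration by one further EM step.

Two choices of $P$ are useful when $\eps>0$. Suppose first that $D$ has $r$ distinct eigenvalues. Then $P(D)=0$ for some $P\in\cP_r$ and for some $P\in\cP^*_{2r}$. In a regular model, DECME\_v1 restarted every $r$ iterations, and the other two algorithms restarted every $2r$ iterations, therefore converge locally at a superlinear rate from cycle to cycle. Secondly, the Chebyshev polynomial of $[-(1-\lambda),1-\lambda]$, normalised at $1$, belongs to $\cP_T^*$ and satisfies
\begin{equation}\label{eq:cheb}
\|P\|_\infty=1,\qquad \|P(D)x_0\|\le2e^{-T\sqrt{2\lambda}}\|x_0\| .
\end{equation}
Thus all three algorithms halve $f$ in $O(\lambda^{-1/2})$ iterations, in any dimension, once $\eps$ is below a constant times a fixed power of $\lambda$.

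\subsection{The Size of the Neighbourhood}

For DECME\_v2 and the planar form of DECME\_v1, much more nonlinearity can be allowed.

\begin{thm}\label{thm:speed}
Assume (C1) and (C2), and let $T\ge1$ satisfy $\eps T\le c$. For DECME\_v2 with tolerance $\eps^2$, and for the planar form of DECME\_v1,
\begin{align}
L(\theta_T)-L(\theta_0)&\ge c\,\{L(M^{T^2}(\theta_0))-L(\theta_0)\},\label{eq:square}\\
L(\theta_T)-L(\theta_0)&\ge c\min(1,\lambda T^2)\,\{L(\hat\theta)-L(\theta_0)\}.\label{eq:fraction}
\end{align}
\end{thm}

Inequality (\ref{eq:square}) is a comparison with the actual nonlinear EM sequence, and neither it nor its hypothesis involves $\lambda$. The proof, in Appendix \ref{app:speed}, applies to later cycles with the same $\cB$. Restarting every $\lfloor\min(\lambda^{-1/2},c/\eps)\rfloor$ iterations therefore reduces $f$ by a factor $e^{-k}$, $k\ge1$, within
\[
C\,k\,(\lambda^{-1/2}+\eps/\lambda)
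\]
iterations. The term $\lambda^{-1/2}$ is the familiar worst case of conjugate gradients on quadratics (Greenbaum, 1979). The next theorem, proved in Appendix \ref{app:sharp}, accounts for the other term.

\begin{thm}\label{thm:sharp}
Let $C\sqrt\lambda\le\eps\le c$. There are a quadratic $L$, a matrix $I_{com}$ with $\lambda I_{com}\preceq I_{obs}\preceq I_{com}$, a smooth map $M$ satisfying (C2), and a point $\theta_0\ne\hat\theta$, such that DECME\_v2 with exact searches satisfies
\[
L(\theta_T)-L(\theta_0)\le C\,T\,(\lambda/\eps)\,\{L(\hat\theta)-L(\theta_0)\}\qquad\text{for all }T\ge1 .
\]
\end{thm}

Consequently the range $T=O(1/\eps)$ in (\ref{eq:fraction}) cannot be extended. Under (C1) and (C2), a cycle of $O(\lambda^{-1/2})$ iterations of DECME\_v2 is guaranteed to remove a fixed fraction of $f$ if and only if $\eps=O(\sqrt\lambda)$.

\section{The Numerical Examples Revisited}\label{sec:numerical}

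For small $\lambda$, the worst-case error of AEM decays like $e^{-2T\sqrt\lambda}$. Comparison with (\ref{eq:cheb}) suggests that DECME\_v2 should need about $\sqrt2$ times as many iterations as DECME\_v1, and Corollary \ref{cor:exact} bounds the ratio by $2$ in the quadratic model. He and Liu (2010) report the following iteration counts.
\begin{center}
\begin{tabular}{lcccc}
\hline\hline
Example & EM & DECME\_v1 & DECME\_v2 & v2/v1\\
\hline
Linear mixed-effects model & 5,968 & 104 & 133 & 1.28\\
Factor analysis & 6,672 & 55 & 91 & 1.65\\
Bivariate $t$ & 293 & 32 & 48 & 1.50\\
\hline
\end{tabular}
\end{center}
The ratios are of the predicted size. This is only an illustration, since those runs need not satisfy our hypotheses.

\section{Discussion}\label{sec:discussion}

The conjugate direction property of DECME does not depend on searching along the EM direction. Omitting that search restricts the iterates to even or odd polynomials, and the one remaining coefficient can be read from the increments of $Q$. The proofs use EM only through (C1)--(C3). They therefore cover MM algorithms with smooth, strongly concave surrogates, an extension that He and Liu (2010) proposed for further study. They do not cover ECM in general, since it need not satisfy (C2) with a symmetric $I_{com}$.

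Some questions remain. We do not claim that the powers of $T$ and $\lambda$ in Theorem \ref{thm:main} are optimal, and we have not proved Theorem \ref{thm:speed} for DECME\_v0 or for the two-search form of DECME\_v1. Theorem \ref{thm:sharp} concerns a single cycle, and its map is not derived from a statistical model. Finally, DECME\_v0 is not designed to be monotone. In practice one should check $L$ at the end of each cycle and fall back on the EM update if the cycle has failed.

\appendix
\section*{Appendix}

\section{Notation and Basic Estimates}\label{app:basic}

All $O(\cdot)$ terms have absolute constants, and $a\asymp b$ means $cb\le a\le Cb$. In Appendices \ref{app:basic}, \ref{app:main} and \ref{app:speed} we choose coordinates with $\hat\theta=0$ and $I_{com}=I$, and write $x_t$ for $\theta_t$. Then $|\cdot|$ is the Euclidean norm and $A=I-D$ equals $I_{obs}$. Put $\ip uv=u'Av$ and $g=\nabla f$. The matrix $D$ is self-adjoint for $\ip\cdot\cdot$, and $|Av|\le\|v\|\le|v|\le\lambda^{-1/2}\|v\|$.

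Integrating (C1) gives, for $x,y\in\cB$ and any $v$,
\begin{align}
\big|\{g(x)-g(y)\}'v-\ip{x-y}{v}\big|&\le\eps\|x-y\|\,\|v\|,\label{eq:grad}\\
\big|2\{f(x)-f(y)-g(y)'(x-y)\}-\|x-y\|^2\big|&\le\eps\|x-y\|^2.\label{eq:taylor}
\end{align}
Taking $y=0$ and using (C2), we obtain
\begin{equation}\label{eq:linear}
\big|2f(x)-\|x\|^2\big|\le\eps\|x\|^2,\qquad |g(x)-Ax|\le\eps\|x\|,\qquad \|M(x)-Dx\|\le3\eps\|x\| .
\end{equation}

Consider a search with tolerance $\eps$ from a point $y$ with $\|y\|\le\|x_0\|$. The exact solution $z^*$ has $f(z^*)\le f(y)$, so $\|z^*\|\le(1+2\eps)\|y\|$. It is thus interior to $\cB$, and $g(z^*)'d=0$ for every $d$ parallel to the line. The returned point $z$ has $\|z-z^*\|\le3\eps\|y\|$. By (\ref{eq:grad}), for every such $d$,
\begin{equation}\label{eq:search}
\|z\|\le(1+5\eps)\|y\|,\qquad |\ip zd|\le5\eps\|y\|\,\|d\| .
\end{equation}

\section{A Birth--Death Chain on the Iterates: a Stability Lemma}\label{app:lemma}

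\begin{lem}\label{lem:chain}
Let $D$ be self-adjoint on a finite-dimensional inner product space, with $\|D\|\le1-\lambda$. Let $x_0,\dots,x_T$ be vectors for which $n_t=\|x_t\|^2$ is nonincreasing. Suppose that, for some $\eta\ge0$:
\begin{itemize}
\item[(a)] for $0\le t<T$ there are $p_t,q_t,r_t\ge0$ with sum one and $q_0=0$, such that the vector $\xi_t=q_tx_{t-1}+r_tx_t+p_tx_{t+1}-Dx_t$ satisfies $\|\xi_t\|\le\eta\|x_t\|$;
\item[(b)] $|\ip{x_s}{x_t}-n_t|\le\eta n_s$ whenever $t-s\in\{1,2\}$.
\end{itemize}
Then, for every $P\in\cP_T$,
\[
n_T\le\|P(D)x_0\|^2+C\eta T^3\lambda^{-1}\|P\|_\infty n_0 .
\]
If all $r_t$ vanish and $P\in\cP_T^*$ (the parity case), (b) is needed only for $t-s=2$.
\end{lem}

\noindent\emph{Proof.} Scale so that $n_0=1$. Since $\|P\|_\infty\ge1$, we may assume that $n_T>C_1\eta T/\lambda$ for a large absolute constant $C_1$. Put $\Delta_t=n_t-n_{t+1}$ for $t<T$, and $\Delta_T=n_T$.

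\medskip\noindent\emph{Step 1: the chain.} By (a), $q_t\|x_{t-1}\|\le3\|x_t\|$. Expand both sides of $\ip{Dx_t}{x_{t-1}}=\ip{x_t}{Dx_{t-1}}$ using (a) and (b). Up to $O(\eta\|x_{t-1}\|)$, the left side is $q_tn_{t-1}+r_tn_t+p_tn_{t+1}$ and the right side is $n_t$. Hence
\begin{equation}\label{eq:harmonic}
\delta_t:=q_t\Delta_{t-1}-p_t\Delta_t=O(\eta\|x_{t-1}\|),\qquad1\le t<T .
\end{equation}
Similarly, up to $O(\eta)$, $\|Dx_t\|^2$ is a weighted average of $n_{t-1},n_t,n_{t+1}$ in which $n_{t+1}$ has weight at most $2p_t$. Thus $(1-\lambda)n_t\ge n_t-2p_t\Delta_t-O(\eta)$, which gives $p_t\Delta_t\ge\lambda n_t/4$. By (\ref{eq:harmonic}), the ratio $q_t\Delta_{t-1}/(p_t\Delta_t)$ is within $1/(4T)$ of one. In particular, $q_t>0$ for $1\le t<T$.

Define $\omega_{-1}=0$, $\omega_0=1/\Delta_0$, $\omega_t=\omega_{t-1}p_t/q_t$ for $1\le t<T$, and $\omega_T=1/\Delta_T$. Define $\pi_t=\omega_t/p_t$ for $t<T$, and $\pi_T=\omega_{T-1}+\omega_T$. Then, for $0\le t\le T$,
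\begin{equation}\label{eq:pi}
\tfrac12\le\omega_t\Delta_t\le2,\qquad \omega_{t-1}+\omega_t\le\pi_t\le\frac9{\lambda n_t},\qquad\pi_0\ge1 .
\end{equation}
Let $K$ be the tridiagonal stochastic matrix on $\{0,\dots,T\}$ with rows $(q_t,r_t,p_t)$, completed by $q_T=\omega_{T-1}/\pi_T$ and $r_T=1-q_T$. It is reversible with respect to $\pi$. With $S=\mathrm{diag}(\sqrt{\pi_t})$, the matrix $J=SKS^{-1}$ is therefore symmetric, with spectrum in $[-1,1]$.

\medskip\noindent\emph{Step 2: two commutators.} Let $W_{st}=\ip{x_s}{x_t}-n_t$ for $s<t$, and $W_{st}=0$ otherwise. In the parity case, also set $W_{st}=0$ when $t-s$ is odd. For $t<T$, direct calculation gives
\[
(KW-WK')_{st}=\begin{cases}
\ip{\xi_s}{x_t}-\ip{x_s}{\xi_t}+\delta_t,&s<t,\\
q_tW_{t-1,t}-p_tW_{t,t+1},&s=t,\\
0,&s>t,
\end{cases}
\]
except that in the parity case the entries with $t-s$ even are zero. Each entry is $O(\eta\|x_s\|)$. Let $X$ have columns $x_0,\dots,x_T$. By (\ref{eq:pi}), once their last columns are deleted, the matrices
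\[
J(SWS)-(SWS)J=S(KW-WK')S\qquad\text{and}\qquad D(XS)-(XS)J=(DX-XK')S
\]
have Hilbert--Schmidt norms $O(\eta T\lambda^{-1}/\|x_T\|)$ and $O(\eta\sqrt{T/\lambda})$, respectively.

Let $\mathbf e=(1,0,\dots,0)'$. Suppose that $B$ is self-adjoint with spectrum in $[-1,1]$, and let $F$ be $BY-YJ$ with its last column replaced by zero. Then
\begin{equation}\label{eq:comm}
\|P(B)Y\mathbf e-YP(J)\mathbf e\|\le T^2\|P\|_\infty\|F\|_{HS}.
\end{equation}
Indeed, for $j\le T$ we have $(B^jY-YJ^j)\mathbf e=\sum_{i<j}B^{j-1-i}FJ^i\mathbf e$, because the last entry of $J^i\mathbf e$ is zero for $i<T$. Sum over $j$ with the coefficients of $P$. In eigenbases of $B$ and $J$, the resulting matrix is $F$ multiplied entrywise by divided differences of $P$. These are at most $T^2\|P\|_\infty$ in absolute value by Markov's inequality, which proves (\ref{eq:comm}).

Put $w=P(K')\mathbf e=SP(J)\mathbf e/\sqrt{\pi_0}$ and $\Gamma=C\eta T^3\lambda^{-1}\|P\|_\infty$. Apply (\ref{eq:comm}) with $(B,Y)=(D,XS)$ and with $(B,Y)=(J,SWS)$. Since $W\mathbf e=0$,
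\begin{equation}\label{eq:two}
\|Xw-P(D)x_0\|\le\Gamma,\qquad\|SWw\|_2\le\Gamma/\|x_T\| .
\end{equation}

\medskip\noindent\emph{Step 3: conclusion.} Let $\sigma_t=w_0+\dots+w_t$, so that $\sigma_T=P(1)=1$. In the parity case $w$ is supported on indices with the parity of $T$. In both cases,
\[
\|Xw\|^2=N^2+2w'Ww,\qquad N^2:=\sum_{s,t}w_sw_tn_{\max(s,t)}=\sum_{t=0}^T\sigma_t^2\Delta_t\ge n_T .
\]
By (\ref{eq:pi}) and the Cauchy--Schwarz inequality, $w_t^2/\pi_t\le\sigma_t^2/\omega_t+\sigma_{t-1}^2/\omega_{t-1}$, where the last term is absent for $t=0$. Hence $\|S^{-1}w\|_2\le2N$. Now (\ref{eq:two}) gives $N^2\le\|Xw\|^2+4N\Gamma/\|x_T\|$, and so
\[
\|x_T\|\le N\le\|Xw\|+4\Gamma/\|x_T\|\le\|P(D)x_0\|+5\Gamma/\|x_T\| .
\]
Multiplying by $\|x_T\|$ and using $2ab\le a^2+b^2$ yields $n_T\le\|P(D)x_0\|^2+10\Gamma$. \hfill$\Box$

\section{The Three Implementations: Proof of Theorem \ref{thm:main} and Corollary \ref{cor:exact}}\label{app:main}

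Scale so that $\|x_0\|=1$, and put $n_t=\|x_t\|^2$ and $\Delta_t=n_t-n_{t+1}$. By (\ref{eq:linear}), it suffices to bound $\|x_T\|^2$. We do this by verifying the hypotheses of Lemma \ref{lem:chain}.

\subsection{DECME\_v2}

We begin with facts that hold for both DECME\_v1 and DECME\_v2. By (\ref{eq:linear}), (\ref{eq:search}) and $\eps\le c\lambda$, the points $M(x_t)$, $z_t$ and $x_{t+1}$ all have norm at most $(1-\lambda/2)\|x_t\|$. Hence $\Delta_t\ge\lambda n_t/2$. Write $x_{t+1}=z_t+\alpha_t(z_t-x_{t-1})$, with $\alpha_0=0$. By (\ref{eq:search}),
\begin{equation}\label{eq:j}
j_t:=\ip{x_{t+1}}{x_{t-1}}-n_{t+1}=O(\eps n_{t-1}),\qquad\ip{x_{t+1}}{z_t}-n_{t+1}=O(\eps n_t).
\end{equation}
For $t\ge1$ put $u_t=\ip{x_{t-1}}{z_t}-n_t$. Taking the inner product of the update with $x_{t-1}$ gives
\begin{equation}\label{eq:alpha}
\alpha_t(\Delta_{t-1}-u_t)=\Delta_t+u_t-j_t .
\end{equation}
If $\alpha_t\ge0$, then $z_t=(x_{t+1}+\alpha_tx_{t-1})/(1+\alpha_t)$ is a convex combination of $x_{t+1}$ and $x_{t-1}$.

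For DECME\_v2 we have $z_t=M(x_t)$. The self-adjointness of $D$, together with (\ref{eq:linear}) and (\ref{eq:j}), gives $u_t=\ip{z_{t-1}}{x_t}-n_t+O(\eps)=O(\eps)$. We may assume that $n_T>C_1\eps/\lambda$ with $C_1$ large, since otherwise there is nothing to prove. Then (\ref{eq:alpha}) gives $\alpha_t>0$ for $1\le t<T$. The parity case of the lemma applies with $\eta=C\eps$ and proves part 2.

\subsection{DECME\_v1}

We may assume that $n_T>C_1\eps T^2\lambda^{-3}$. Put $e_t=x_t-M(x_t)$ and write $z_t=x_t-\beta_te_t$. We have $\|e_t-Ax_t\|\le3\eps\|x_t\|$ and $\|e_t\|\ge\lambda\|x_t\|/2$, so $|\beta_t|\le4/\lambda$. By (\ref{eq:search}), both $\ip{z_t}{e_t}$ and $\ip{z_t}{Ax_t}$ are $O(\eps n_t)$. Let $k_t=\ip{x_{t+1}}{Ax_t}$ and $h_t=\ip{x_{t+1}}{x_t}-n_{t+1}$. The definitions and (\ref{eq:j}) give
\begin{align*}
k_t&=(1+\alpha_t)\ip{z_t}{Ax_t}-\alpha_tk_{t-1},\\
h_t&=\beta_tk_t+O(\eps n_t/\lambda),\\
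u_t&=h_{t-1}-\beta_tk_{t-1}+O(\eps n_{t-1}/\lambda).
\end{align*}
We claim that, for $t<T$ and a constant $C_2$ that does not depend on $C_1$,
\[
\alpha_t\ge0,\qquad|k_t|/\Delta_t\le C_2(t+1)(1+1/T)^t\eps/\lambda .
\]
This is clear for $t=0$. If it holds for $t-1$, then $|u_t|+|j_t|=O(\eps T/\lambda^2)$, which is at most $\min(\Delta_{t-1},\Delta_t)/(4T)$ when $C_1$ is large. By (\ref{eq:alpha}), $0<\alpha_t\le(1+1/T)\Delta_t/\Delta_{t-1}$. Therefore
\[
\frac{|k_t|}{\Delta_t}\le\Big(1+\frac1T\Big)\frac{|k_{t-1}|}{\Delta_{t-1}}+O(\eps n_t)\Big(\frac1{\Delta_t}+\frac2{\Delta_{t-1}}\Big).
\]
The last term is at most $C_2\eps/\lambda$, which proves the claim. It follows that $h_t=O(\eps T\lambda^{-2}n_t)$. Together with (\ref{eq:j}), this verifies hypothesis (b) with $\eta=C\eps T\lambda^{-2}$.

If $\beta_t\ge1$, then $M(x_t)$ is a convex combination of $x_t$ and $z_t$, and hypothesis (a) follows. If $\beta_t<1$, then, because $\ip{Dx_t}{Ax_t}\ge0$,
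\[
(1-\beta_t)\|e_t\|^2=\ip{z_t}{e_t}-\ip{M(x_t)}{e_t}\le C\eps n_t .
\]
In this case $\|z_t-M(x_t)\|=O(\eps\|x_t\|/\lambda)$, and (a) holds with the combination $z_t$. The lemma now proves part 1.

\subsection{DECME\_v0}

In this subsection only, inner products, norms, $n_t$ and $\Delta_t$ refer to the form $u'A(I+D)^{-1}v$. The new squared norm lies between one half and one times the old one, and $D$ is still self-adjoint. The iterates remain in $\cB$ as long as $n_t$ is nonincreasing. We may suppose that no iterate is zero.

Put $\gamma_t=2G(x_t)$ and $\bar\gamma_t=n_t-\|Dx_t\|^2=|Ax_t|^2$. By (C3) and (\ref{eq:linear}),
\[
\gamma_t=\bar\gamma_t+O(\eps n_t),\qquad\lambda n_t/2\le\gamma_t\le2n_t .
\]
Let $p_t=1-q_t$ and $R_t=\gamma_t/p_t$, so that (\ref{eq:v0}) reads $q_t=\gamma_t/R_{t-1}$. Define
\[
a_t=n_t-\ip{x_{t+1}}{Dx_t},\qquad b_t=n_t-2\ip{x_{t+1}}{Dx_t}+n_{t+1}.
\]
Then $\Delta_t=2a_t-b_t$ and
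\begin{equation}\label{eq:b}
b_t=\bar\gamma_t+\|x_{t+1}-Dx_t\|^2=\bar\gamma_{t+1}+\|x_t-Dx_{t+1}\|^2\ge\bar\gamma_{t+1}+a_t^2/n_t .
\end{equation}
We prove by induction that, for $t<T$,
\begin{equation}\label{eq:ind}
0\le q_t<1,\quad R_t\le2n_t,\quad
\frac{b_t-R_t}{R_t^2}=O\Big(\frac{(t+1)\eps}{\lambda^2n_t}\Big),\quad
\frac{a_t}{R_t}-1=O\Big(\frac{(t+1)^2\eps}{\lambda^2}\Big).
\end{equation}
Since $\eps T^2\le c\lambda^2$, these statements imply $b_t\le2R_t$ and $\Delta_t\ge R_t/2>0$.

Assume (\ref{eq:ind}) for all smaller indices. If $t\ge1$, then (\ref{eq:b}) and $R_{t-1}\ge\lambda n_{t-1}/2$ give
\[
R_{t-1}-\gamma_t\ge\frac{a_{t-1}^2}{n_{t-1}}-|b_{t-1}-R_{t-1}|-O(\eps n_t)\ge\frac{R_{t-1}^2}{2n_{t-1}}>0 .
\]
Thus $0<q_t<1$, and $x_{t+1}$ is defined. The update can be written as
\[
p_t(x_{t+1}-Dx_t)=-q_t(x_{t-1}-Dx_t)+\xi_t,\qquad\|\xi_t\|=O(\eps\|x_t\|).
\]
Take its squared norm, and also its inner product with $Dx_t$. Using (\ref{eq:b}) and $q_t^2b_{t-1}\le2q_t\gamma_t\le4n_t$, we find
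\[
p_t^2b_t=q_t^2b_{t-1}+(p_t-q_t)\gamma_t+O(\eps n_t),\qquad p_ta_t=\gamma_t+q_t(a_{t-1}-b_{t-1})+O(\eps n_t).
\]
Division by $\gamma_t^2$ and $\gamma_t$, respectively, gives
\[
\frac{b_t-R_t}{R_t^2}=\frac{b_{t-1}-R_{t-1}}{R_{t-1}^2}+O\Big(\frac{\eps}{\lambda^2n_t}\Big),\qquad
\frac{a_t}{R_t}-1=\Big(\frac{a_{t-1}}{R_{t-1}}-1\Big)-\frac{b_{t-1}-R_{t-1}}{R_{t-1}}+O\Big(\frac\eps\lambda\Big).
\]
For $t=0$ the terms with index $-1$ are absent. Summing the first relation gives the third statement of (\ref{eq:ind}). Summing the second, and using $R_s\le2n_s$ for $s<t$, gives the fourth. Substituting both into $a_t^2\le n_tb_t$ gives $R_t\le2n_t$ and completes the induction.

Hypothesis (a) of the lemma now holds with $r_t=0$. For (b), take the inner product of $p_tx_{t+1}+q_tx_{t-1}=Dx_t+\xi_t$ with $x_{t+1}+x_{t-1}$. This gives
\[
\ip{x_{t+1}}{x_{t-1}}-n_{t+1}=(a_t-b_t)+(a_{t-1}-b_{t-1})+p_t\Delta_t-q_t\Delta_{t-1}+O(\eps n_{t-1}).
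\]
By (\ref{eq:ind}) and $p_tR_t=q_tR_{t-1}$, the right side is $O(\eps T^2\lambda^{-2}n_{t-1})$. The parity case of the lemma applies with $\eta=C\eps T^2\lambda^{-2}$. Returning to the original norm costs a factor of two and proves part 3. \hfill$\Box$

\subsection{The Quadratic Case}

Let $\eps=0$. By induction, $x_T=P(D)x_0$, where $P\in\cP_T$ for DECME\_v1 and $P\in\cP_T^*$ for DECME\_v2. By Theorem \ref{thm:main}, $x_T$ is the unique point of least norm of this form. This proves part 1 and the first statement of part 2. For DECME\_v2 it also shows that $x_t$ and $x_{t+2}$ are both orthogonal to $x_{s+2}-x_s$ whenever $s\le t-2$ has the parity of $t$. Conjugacy follows.

For part 3, let $\nu$ be the spectral measure of $D$ at $x_0$, and suppose that it has $r$ atoms. For $k\le r$, the minimising $P\in\cP_k$ is orthogonal to all polynomials of degree less than $k$ under $(1-m)\,d\nu(m)$. It therefore has $k$ zeros $m_1,\dots,m_k$ in $[0,1-\lambda]$. The polynomial
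\[
P^*(m)=\prod_{i=1}^k\frac{m^2-m_i^2}{1-m_i^2}=P(m)\prod_{i=1}^k\frac{m+m_i}{1+m_i}
\]
belongs to $\cP_{2k}^*$ and satisfies $|P^*|\le|P|$ on $[0,1]$. Apply parts 2 and 3 of the theorem to $P^*$. For $k>r$, use the polynomial $P^*$ obtained for $k=r$, which annihilates $x_0$. \hfill$\Box$

\section{The Gain over EM: Proof of Theorem \ref{thm:speed}}\label{app:speed}

If $x\in\cB$ and $f(x)\le f(x_0)$, then $x$ and $M(x)$ are interior to $\cB$, by (\ref{eq:linear}). By (\ref{eq:taylor}) and (C2),
\begin{equation}\label{eq:gain}
2\{f(x)-f(M(x))\}=2|g(x)|^2-\|g(x)\|^2+O(\eps|g(x)|^2)\asymp|g(x)|^2 .
\end{equation}
The searches do not increase $f$ either, by (\ref{eq:taylor}). Hence all iterates, including those of later cycles, stay in this level set. In this appendix put
\[
g_t=g(x_t),\qquad e_t=x_t-M(x_t),\qquad d_t=x_t-x_{t+1},
\]
\[
\gamma_t=2\{f(x_t)-f(M(x_t))\},\qquad\Delta_t=2\{f(x_t)-f(x_{t+1})\}\ge\gamma_t .
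\]
We may assume that no iterate is the MLE, so that $\gamma_t>0$.

For the planar form, (\ref{eq:taylor}) gives $\|d_t\|^2=O(\Delta_t)$. For DECME\_v2, expansion about the exact minimiser on the line gives $\|z_t-x_{t+1}\|^2=O(\Delta_t)$, and again $\|d_t\|^2=O(\Delta_t)$. Since $|g_t|\le|g_{t-1}|+2\|d_{t-1}\|$, we have $\gamma_t=O(\Delta_{t-1})$. Thus the quantity $\kappa_t=\eps\sqrt{\Delta_{t-1}/\gamma_t}$ satisfies $\eps=O(\kappa_t)$.

\medskip\noindent\emph{Step 1: the coefficients.} We show that if $t\ge1$ and $\kappa_t\le c$, then
\begin{equation}\label{eq:coef}
d_t=a_te_t+\alpha_td_{t-1},\qquad a_t\asymp\Delta_t/\gamma_t,\qquad\alpha_t=\{1+O(\kappa_t)\}\Delta_t/\Delta_{t-1}.
\end{equation}
For $t=0$ the first two statements hold with $\alpha_0=0$.

For DECME\_v2, put $w=x_{t-1}-z_t=d_{t-1}+e_t$. Then $x_{t+1}=z_t-\alpha_tw$ and $a_t=1+\alpha_t$. Note that $\eps\sqrt{\gamma_t\Delta_{t-1}}=\kappa_t\gamma_t$. By (\ref{eq:grad}) and (C2),
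\begin{align*}
g(z_t)'w&=g_t'd_{t-1}+|g_t|^2-\ip{g_t}{d_{t-1}}-\|g_t\|^2+O(\kappa_t\gamma_t),\\
\ip{g_t}{d_{t-1}}&=g_t'g_{t-1}-|g_t|^2+O(\kappa_t\gamma_t).
\end{align*}
The tolerance of the previous search gives $g_t'(z_{t-1}-x_t)=O(\eps^2\Delta_{t-1})=O(\kappa_t^2\gamma_t)$, and this quantity is zero for $t=1$. Hence $g_t'd_{t-1}=g_t'g_{t-1}+O(\kappa_t\gamma_t)$. Combining these three relations with (\ref{eq:gain}), we get
\[
m:=g(z_t)'w=\{1+O(\kappa_t)\}\gamma_t>0 .
\]
Along the search line, (\ref{eq:grad}) and (\ref{eq:taylor}) give
\[
\alpha_t=\{1+O(\eps)\}\frac m{\|w\|^2},\qquad\Delta_t-\gamma_t=\{1+O(\eps)\}\alpha_tm,\qquad\Delta_{t-1}+\gamma_t=2m+\{1+O(\eps)\}\|w\|^2 .
\]
Up to factors $1+O(\kappa_t)$, therefore, $\Delta_t=\gamma_t(1+\alpha_t)$ and $\Delta_{t-1}=\gamma_t(1+1/\alpha_t)$. This proves (\ref{eq:coef}).

For the planar form, $g_{s+1}'e_s=g_{s+1}'d_{s-1}=g_{s+1}'d_s=0$ for every $s$. By (\ref{eq:grad}) and (\ref{eq:taylor}), $g_s'd_s=\{1+O(\eps)\}\Delta_s$. Multiplying $d_t=a_te_t+\alpha_td_{t-1}$ by $g_t'$ gives $a_t=\{1+O(\eps)\}\Delta_t/|g_t|^2$. Two applications of (\ref{eq:grad}) give
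\[
(g_{t-1}-g_t)'d_t=(g_t-g_{t+1})'d_{t-1}+O(\eps\sqrt{\Delta_{t-1}\Delta_t})=O(\kappa_t\Delta_t).
\]
Since $g_t'e_{t-1}=0$, (C2) gives $g_{t-1}'e_t=O(\eps|g_{t-1}||g_t|)$, and so $a_tg_{t-1}'e_t=O(\kappa_t\Delta_t)$. Multiplying the same identity by $g_{t-1}'$ now gives the formula for $\alpha_t$.

\medskip\noindent\emph{Step 2: the length of the path.} Let $\Lambda=\sum_{t<T}\Delta_t$. Let $\tau$ be the largest integer in $[0,T]$ with $\sum_{t<\tau}1/\gamma_t\le T^2/\Lambda$. By the Cauchy--Schwarz inequality,
\[
\sum_{1\le t<\tau}\kappa_t\le\eps T\le c .
\]
For $t<\tau$ define $\omega_0=1/\Delta_0$, $\omega_t=\omega_{t-1}/\alpha_t$, $\pi_t=\omega_ta_t$ and $V_t=\omega_td_t$, with $V_{-1}=0$. By (\ref{eq:coef}),
\[
\tfrac12\le\omega_t\Delta_t\le2,\qquad\pi_t\asymp1/\gamma_t,\qquad V_t=V_{t-1}+\pi_te_t .
\]
Convexity gives $g_t'd_{t-1}\le\Delta_{t-1}/2$, so $g_t'V_{t-1}\le1$. Hence
\[
|V_t|^2\le|V_{t-1}|^2+C\pi_t+C\eps\sqrt{\pi_t}\,|V_{t-1}|\le(1+\eps^2)|V_{t-1}|^2+C\pi_t .
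\]
It follows that $|V_t|^2\le C\Sigma$, where $\Sigma=\sum_{t<\tau}\pi_t\le CT^2/\Lambda$. Therefore $\sum_{t<\tau}|d_t|\le C\Lambda\sqrt\Sigma\le CT\sqrt\Lambda$. For any $y\in\cB$ and $t\le\tau$, we then have
\[
|x_t-y|\le\rho:=|x_0-y|+CT\sqrt\Lambda .
\]

\medskip\noindent\emph{Step 3: comparison with $y$.} We claim that $f(x_T)-f(y)\le C\rho\sqrt\Lambda/T$.

Suppose first that $\sum_{t<\tau}1/\gamma_t<T^2/(2\Lambda)$. Since $\sum_{t<T}1/\gamma_t\ge T^2/\sum_{t<T}\gamma_t\ge T^2/\Lambda$, we have $\tau<T$, and the maximality of $\tau$ gives $\gamma_\tau<2\Lambda/T^2$. The claim follows from $f(x_T)-f(y)\le f(x_\tau)-f(y)\le|g_\tau|\rho$.

Otherwise $\Sigma\ge cT^2/\Lambda$. Convexity, (C2) and summation by parts give
\begin{align*}
\Sigma\{f(x_T)-f(y)\}&\le\sum_{t<\tau}\pi_tg_t'(x_t-y)\\
&\le V_{\tau-1}'(x_\tau-y)+\sum_{t<\tau}V_t'd_t+\eps\rho\sum_{t<\tau}\pi_t|g_t|
\le C\rho\sqrt\Sigma\,(1+\eps\sqrt T),
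\end{align*}
and the claim follows again. Since $f(x_0)-f(x_T)=\Lambda/2$, we have proved
\[
f(x_0)-f(y)\le C\Lambda+C|x_0-y|\sqrt\Lambda/T .
\]
For $y=M^{T^2}(x_0)$, (\ref{eq:gain}), (C2) and the Cauchy--Schwarz inequality give $|x_0-y|^2\le CT^2\{f(x_0)-f(y)\}$, which yields (\ref{eq:square}). For $y=0$ we have $|x_0|^2\le3f(x_0)/\lambda$, which yields (\ref{eq:fraction}). \hfill$\Box$

\section{A Slow Example: Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

We prescribe a path with a constant extrapolation coefficient and then choose $M$ to produce it. One coordinate converges slowly. The others carry a small travelling pulse, whose height is chosen to make every search exact.

\medskip\noindent\emph{The slow coordinate.} Let $\delta=c_1\eps$, where $c_1$ is a small absolute constant. By the hypothesis of the theorem we may assume that $\lambda/\delta^2$ is small. Put $s=e^{-\delta}$, $p=1/(1+s^2)$ and $q=s^2p=1-p$. Define $\sigma\in(0,\delta/10)$ by $\cosh(\delta-\sigma)=(1-\lambda)\cosh\delta$, so that $\sigma\asymp\lambda/\delta$. Put $\bar\sigma=2\delta-\sigma$, $\mu=2\sinh\sigma$, $N=\lceil1/\sigma\rceil$, and
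\[
\psi(t)=e^{-\sigma t}-\frac{\sinh\sigma}{\sinh\bar\sigma}\,e^{-\bar\sigma t},\qquad F(t)=\psi(t+1)(e^{-\sigma t}-e^{-\bar\sigma t}).
\]
The function $\psi$ is strictly decreasing for $t\ge0$, and $\psi\asymp1$ on $[0,N]$. Moreover,
\begin{equation}\label{eq:psi}
p\psi(t+1)+q\psi(t-1)=(1-\lambda)\psi(t),\qquad\psi(t+1)\{\psi(t-1)-\psi(t+1)\}=\mu F(t).
\end{equation}
Since $\psi(-1)=\psi(1)$, we also have $\psi(1)=(1-\lambda)\psi(0)$.

\medskip\noindent\emph{The pulse.} Put $b(0)=0$ and, for real $t\in[1,N]$,
\[
b(t)=\tfrac12\Big\{\sqrt{s^{2t}+4F(t-1)}-s^t\Big\}.
\]
Then $b(1)=0$ and $b(t)\{b(t)+s^t\}=F(t-1)$. The radicand is $\asymp1$: its first term is bounded below when $t-1\le1/\delta$, and its second term is bounded below otherwise. Its first two derivatives are $O(\delta)$ and $O(\delta^2)$. Hence, on $[1,N]$,
\begin{equation}\label{eq:pulse}
b(t)+s^t\asymp1,\qquad b'(t)=O(\delta),\qquad b''(t)=O(\delta^2).
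\end{equation}

Choose $n\ge N$ with $s^n\le\delta^2$. Let $u_0,\dots,u_n$ be the standard basis of $\mathbb R^{n+1}$, put $u_{-1}=u_{n+1}=0$, and define $Ju_j=(u_{j-1}+u_{j+1})/2$. Let $U$ be a symmetric orthogonal matrix that commutes with $J$ and satisfies $UJ=(J^2)^{1/2}$. For $0\le t\le N$ define
\[
v_t=b(t)u_t+\sum_{t\le j\le n,\ j-t\text{ even}}s^ju_j,\qquad\theta_t=\big(\psi(t),\ \sqrt\mu\,U^tv_t\big)\in\mathbb R^{n+2}.
\]
Take
\[
L(\theta)=-\theta'\theta/2,\qquad D=\mathrm{diag}(1-\lambda,\ UJ/\cosh\delta),\qquad I_{com}=(I-D)^{-1}.
\]
Since $1/\cosh\delta\le1-\lambda$, we have $0\preceq D\preceq(1-\lambda)I$, as required. Put $y_0=\theta_1$ and $y_t=p\theta_{t+1}+q\theta_{t-1}$ for $1\le t<N$. By (\ref{eq:psi}),
\begin{equation}\label{eq:exactsearch}
\theta_{t+1}'(\theta_{t+1}-\theta_{t-1})=-\mu F(t)+\mu b(t+1)\{b(t+1)+s^{t+1}\}=0 .
\end{equation}
Thus DECME\_v2 with exact searches generates $\theta_1,\dots,\theta_N$, provided that $M(\theta_t)=y_t$ for $t<N$.

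\medskip\noindent\emph{Condition (C2).} Use (\ref{eq:psi}) and $1/\cosh\delta=2sp$. The geometric sums cancel except at the last index, so $y_t-D\theta_t=(0,\sqrt\mu\,U^{t+1}\zeta_t)$, where $\zeta_0=O(\delta^2)$ and, for $t\ge1$,
\[
\zeta_t=p\{b(t+1)-sb(t)\}u_{t+1}+p\{s^2b(t-1)-sb(t)\}u_{t-1}+O(\delta^2).
\]
The remainders are measured in the Euclidean norm. By (\ref{eq:pulse}), both coefficients are $O(\delta)$, and for $t\ge2$ their sum is $O(\delta^2)$.

Let $B=I-UJ/\cosh\delta$. Then $B\succeq c\delta^2I$ and $B\succeq(I-J^2)/2$. The latter gives, for $v=\sum_jv^{(j)}u_j$ with $v^{(-1)}=v^{(n+1)}=0$,
\begin{equation}\label{eq:dirichlet}
8\,v'Bv\ge(v^{(0)})^2+\sum_{j=0}^n(v^{(j+1)}-v^{(j-1)})^2 .
\end{equation}
By duality, $u_0$ and all $u_{j+1}-u_{j-1}$ have $B^{-1}$-norm $O(1)$, and hence so does $u_2$. Every unit vector has $B^{-1}$-norm $O(1/\delta)$. Each $\zeta_t$ therefore has $B^{-1}$-norm $O(\delta)$. As $U$ commutes with $B$, this means that $|y_t-D\theta_t|=O(\delta\sqrt\mu)$. On the other hand, by (\ref{eq:dirichlet}) and (\ref{eq:pulse}),
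\[
|I_{com}^{-1}\nabla L(\theta_t)|^2=\theta_t'(I-D)\theta_t\ge\mu\,v_t'Bv_t\ge\mu\{b(t)+s^t\}^2/8\ge c\mu .
\]
For $c_1$ small enough, $|y_t-D\theta_t|\le(\eps/2)|I_{com}^{-1}\nabla L(\theta_t)|$.

The points $\theta_t$ are distinct. Define
\[
M(\theta)=D\theta+\sum_{t<N}\chi_t(\theta)(y_t-D\theta_t),
\]
where the $\chi_t$ are smooth functions with values in $[0,1]$, with $\chi_t(\theta_t)=1$, and with disjoint supports so small that (C2) holds everywhere.

\medskip\noindent\emph{The gain.} By (\ref{eq:exactsearch}), $2\{L(\theta_{t+1})-L(\theta_{t-1})\}=\|\theta_{t+1}-\theta_{t-1}\|^2=O(\mu)$. The sequence $L(\theta_t)$ is increasing, by (\ref{eq:gain}). Hence $L(\theta_T)-L(\theta_0)=O(T\mu)=O(T\lambda/\eps)$ for $T<N$, while $2f(\theta_0)\ge\psi(0)^2\ge1/2$. For $T\ge N$ we have $T\lambda/\eps\ge c$, and the assertion is trivial. \hfill$\Box$

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
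\item Chen, T. and T. Trogdon (2023). Stability of the Lanczos algorithm on matrices with regular spectral distributions. arXiv:2302.14842.
\item Cohen, A. I. (1972). Rate of convergence of several conjugate gradient algorithms. \emph{SIAM J. Numer. Anal. 9}, 248--259.
\item Concus, P., G. H. Golub, and D. P. O'Leary (1976). A generalized conjugate gradient method for the numerical solution of elliptic partial differential equations. In \emph{Sparse Matrix Computations}, pp.~309--332. Academic Press.
\item Das Gupta, S., R. M. Freund, X. A. Sun, and A. Taylor (2023). Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses. arXiv:2301.01530.
\item Dempster, A. P., N. M. Laird, and D. B. Rubin (1977). Maximum likelihood from incomplete data via the EM algorithm. \emph{J. R. Statist. Soc. B 39}, 1--22.
\item Golub, G. H. and R. S. Varga (1961). Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods. \emph{Numer. Math. 3}, 147--168.
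\item Golub, G. H. and Q. Ye (1999). Inexact preconditioned conjugate gradient method with inner-outer iteration. \emph{SIAM J. Sci. Comput. 21}, 1305--1320.
\item Greenbaum, A. (1979). Comparison of splittings used with the conjugate gradient algorithm. \emph{Numer. Math. 33}, 181--194.
\item He, Y. and C. Liu (2010). The dynamic ECME algorithm. arXiv:1004.0524.
\item He, Y. and C. Liu (2012). The dynamic `expectation--conditional maximization either' algorithm. \emph{J. R. Statist. Soc. B 74}, 313--336.
\item Hestenes, M. R. and E. Stiefel (1952). Methods of conjugate gradients for solving linear systems. \emph{J. Res. Nat. Bur. Standards 49}, 409--436.
\item Jamshidian, M. and R. I. Jennrich (1993). Conjugate gradient acceleration of the EM algorithm. \emph{J. Amer. Statist. Assoc. 88}, 221--228.
\item Knizhnerman, L. A. (1996). The simple Lanczos procedure: estimates of the error of the Gauss quadrature formula and their applications. \emph{Comput. Math. Math. Phys. 36}, 1481--1492.
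\item Knyazev, A. V. and I. Lashuk (2007). Steepest descent and conjugate gradient methods with variable preconditioning. \emph{SIAM J. Matrix Anal. Appl. 29}, 1267--1280.
\item Notay, Y. (2000). Flexible conjugate gradients. \emph{SIAM J. Sci. Comput. 22}, 1444--1460.
\item Paige, C. C. (1976). Error analysis of the Lanczos algorithm for tridiagonalizing a symmetric matrix. \emph{J. Inst. Math. Appl. 18}, 341--349.
\item Reid, J. K. (1972). The use of conjugate gradients for systems of linear equations possessing ``Property A''. \emph{SIAM J. Numer. Anal. 9}, 325--332.
\item Scieur, D., A. d'Aspremont, and F. Bach (2016). Regularized nonlinear acceleration. arXiv:1606.04133.
\item Shah, B. V., R. J. Buehler, and O. Kempthorne (1964). Some algorithms for minimizing a function of several variables. \emph{J. Soc. Indust. Appl. Math. 12}, 74--92.
\item Wei, F., C. Bao, Y. Liu, and G. Yang (2023). Convergence analysis for restarted Anderson mixing and beyond. arXiv:2307.02062.
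\end{list}

\end{document}
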